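\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Closed Equation for the Spike Correlations of Leaky Integrate-and-Fire Neurons with Correlated White Noise, and Its Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider any finite number of uncoupled leaky integrate-and-fire neurons in the stationary state, driven by Gaussian white noises with a nonsingular correlation matrix. Their parameters and refractory periods may all differ. We prove that the joint spike correlation function obeys a closed linear equation with an elementary kernel, in which the membrane potentials no longer appear. For one neuron this is Siegert's rate formula. The equation gives an explicit recursion for all Taylor coefficients in the input correlations. For two neurons the series converges at every input correlation $|c|<1$, and $n$ terms give the spike count correlation to within $|c|^{n+1}$, whatever the parameters. For more neurons, an explicit change of variable makes it converge geometrically on band-limited observables. The joint voltage distribution is an explicit transform of the spike correlation function. For two non-refractory neurons with equal time constants, in the limit of strong noise, we obtain the cross-correlogram in elementary functions for every $|c|<1$.
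\end{abstract}

\maketitle

\section{Introduction.}
Paired intracellular recordings show that neighboring cortical cells can receive very similar input \cite{Lampl,Poulet}. The standard model of how such input shapes joint spiking is a set of leaky integrate-and-fire (LIF) neurons driven by correlated white noise. For one neuron there are exact formulas for the rate \cite{Siegert}, the linear response \cite{BH,LSG} and the second-order response \cite{VL}. For two neurons, the established formula holds to first order in the input correlation $c$ \cite{Rocha,Shea,Vilela}, and network theories likewise rely on weak correlations \cite{Pernice,WM}. Explicit results at arbitrary $c$ are known for simpler models, namely threshold crossings without reset \cite{Burak,Tchu} and phase oscillators \cite{AE}.

Strongly correlated LIF neurons have instead been treated by solving a two-dimensional Fokker-Planck equation numerically. Rosenbaum \emph{et al.} used finite volumes \cite{Rosenbaum}. Deniz and Rotter \cite{DR}, whose work is our starting point, used a truncated expansion in products of single-neuron eigenfunctions. They found that linear response fails at low rates and that heterogeneous pairs have markedly asymmetric correlograms. Their truncation has no proven error bound. A sequel on shot noise input discusses the rapidly growing cost of working in voltage space and leaves third-order correlations open \cite{DR2}.

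We show that voltage space can be eliminated exactly, in any dimension. The spike correlation function of $k$ neurons satisfies an equation of its own (Theorem~\ref{thm1}). We solve this equation by convergent series with explicit error bounds, first for pairs (Theorem~\ref{thm2}) and then for any $k$ (Theorem~\ref{thm3}). For non-refractory pairs with equal time constants, we solve its strong-noise limit in closed form (Theorem~\ref{thm4}).

Several ingredients have precedents. Exponential martingales are a classical source of integral equations for a single first passage time \cite{Shepp,Peskir}. For two correlated diffusions, Sacerdote, Tamborrino and Zucca derived integral equations whose unknowns still include the position of one component when the other crosses \cite{STZ}. Writing the reset as a spike train term and then taking correlations is also the basis of Lindner's fluctuation-response relation \cite{Lindner22}. Our convergence proofs use the Wiener chaos expansion \cite{Janson} and complex hypercontractivity \cite{Weissler,Epperson}. The closed form is related to results on planar Brownian motion in a wedge \cite{RS,KZ}, and its proof uses a reflection argument of the kind employed for reflected Brownian motion \cite{FR}.

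\section{Model and Theory.}
Neurons $a=1,\dots,k$ obey $\tau_a\dot V_a=-V_a+\tau_a(\mu_a+\sigma_a\dot W_a)$ with $\tau_a,\sigma_a>0$. The $W_a$ are standard Brownian motions with correlation matrix $C=(c_{ab})$. Throughout, the smallest eigenvalue $\kappa$ of $C$ is positive. In the variables $x_a=(V_a-\mu_a\tau_a)/(\sigma_a\sqrt{\tau_a})$ we have
\begin{equation}
\dd x_a=-x_a\,\dd t/\tau_a+\dd W_a/\sqrt{\tau_a}.
\end{equation}
Neuron $a$ spikes on reaching its threshold $\theta_a$. After a refractory period $d_a\ge0$ it is released at the reset $\eta_a<\theta_a$. Paths are right-continuous, and we set $x_a=-\infty$ while the neuron is refractory. The corresponding Fokker-Planck equation is
\begin{equation}\label{fp}
\partial_tP=\sum_a\frac{\partial_a(x_aP)}{\tau_a}+\frac12\sum_{a,b}\frac{c_{ab}}{\sqrt{\tau_a\tau_b}}\,\partial_a\partial_bP,
\end{equation}
with absorption at the thresholds and reinjection at the resets. The model of Ref.~\cite{DR} is the case $k=2$, $d_1=d_2=0$.

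The process has a unique stationary state (Appendix A), and $\langle\cdot\rangle$ denotes averages in it. We write $N_a$ for the counting measure of the spikes of neuron $a$, $r_a$ for its rate, and $N_a(\varphi)=\int\varphi\,\dd N_a$. The joint spike correlation function is the measure
\begin{equation}
K(\dd t)=\langle N_1(\dd t_1)\cdots N_k(\dd t_k)\rangle\qquad\text{on }\R^k.
\end{equation}

Let $\gamma_{ab}=\sqrt{\tau_a\tau_b}/(\tau_a+\tau_b)$. For $s\in(0,\infty)^k$ put $s_a(t')=s_ae^{t'/\tau_a}$. For $t,x\in\R^k$ define
\begin{equation}
Q_s(t)=\frac12\sum_{a,b}c_{ab}\gamma_{ab}\,s_a(t_a\wedge t_b)\,s_b(t_a\wedge t_b),\qquad
E_s(t,x)=\exp\Big(\sum_as_a(t_a)x_a-Q_s(t)\Big),
\end{equation}
where $\wedge$ is the minimum. Firing and reset enter through the difference operators
\begin{equation}
(\Delta_af)(t_a)=f(t_a,\theta_a)-f(t_a+d_a,\eta_a),\qquad \Delta=\Delta_1\cdots\Delta_k,
\end{equation}
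where $\Delta_a$ acts on the pair of variables $(t_a,x_a)$.

\begin{theorem}\label{thm1}
For every $k\ge1$, every positive definite correlation matrix $C$ and every $s\in(0,\infty)^k$,
\begin{equation}\label{main}
\int_{\R^k}\Delta E_s(t)\,K(\dd t)=1 .
\end{equation}
The stationary voltage distribution, on the set where no neuron is refractory, has the Laplace transform
\begin{equation}\label{volt}
\big\langle e^{\sum_as_ax_a}\big\rangle=e^{Q_s(0)}\int_{\R^k}\Delta\big[\one_{\{t_1,\dots,t_k>0\}}E_s\big](t)\,K(\dd t).
\end{equation}
Both integrals converge absolutely.
\end{theorem}

The proof is in Appendix B. Equation~\eqref{main} involves neither voltages nor correlation functions of any other order. Equation~\eqref{volt} recovers the stationary solution of Eq.~\eqref{fp} from spike times.

For $k=1$, Eq.~\eqref{main} is Siegert's formula
\begin{equation}\label{siegert}
\frac1r=d+\tau\int_0^\infty(e^{\theta s}-e^{\eta s})\,e^{-s^2/4}\,\frac{\dd s}{s}.
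\end{equation}
For $k=2$ we write $c=c_{12}$. By stationarity, $K$ reduces to the cross-correlogram $K_{12}(\dd t)$, a measure in the lag $t=t_1-t_2$. If $\tau_a=1$ and $d_a=0$, Eq.~\eqref{main} says that for all $\lambda>0$
\begin{equation}\label{pair}
\int K_{12}(\dd t)\int_0^\infty(e^{\theta_1us}-e^{\eta_1us})(e^{\theta_2s}-e^{\eta_2s})\,e^{-qs^2/4}\,\frac{\dd s}{s}=1,
\qquad u=\lambda e^{t},\quad q=1+u^2+2cue^{-|t|}.
\end{equation}

\section{Spike Train Correlations.}
For a general pair it is convenient to work with frequencies. With $\hat\varphi(\nu)=\int\varphi(t)e^{i\nu t}\dd t$, the spectra $S_{ab}$ are defined by
\begin{equation}\label{spec}
\big\langle N_a(\varphi_1)\overline{N_b(\varphi_2)}\big\rangle
=r_ar_b\,\hat\varphi_1(0)\overline{\hat\varphi_2(0)}+\int\hat\varphi_1(\nu)\overline{\hat\varphi_2(\nu)}\,S_{ab}(\nu)\frac{\dd\nu}{2\pi}.
\end{equation}
The power spectra $S_{aa}$ are known from renewal theory. We need one special function,
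\begin{equation}\label{psi}
\psi_z(x)=\int_0^\infty s^{z-1}e^{sx-s^2/4}\,\dd s=2^{z/2}\,\Gamma(z)\,e^{x^2/2}D_{-z}(-\sqrt2\,x),
\end{equation}
continued analytically from $\Re z>0$. Here $D_{-z}$ is a parabolic cylinder function. For $n\ge1$ define the single-neuron quantities
\begin{align}
A_a(\omega)&=\psi_{i\omega\tau_a}(\theta_a)-e^{-i\omega d_a}\psi_{i\omega\tau_a}(\eta_a),\\
H_{a,n}(\omega,\nu)&=\frac{\psi_{n+i\omega\tau_a}(\theta_a)-e^{-i\nu d_a}\psi_{n+i\omega\tau_a}(\eta_a)}{A_a(\omega)},\qquad
h_{a,n}(\omega,\nu)=\frac{\sqrt{\tau_a}\,H_{a,n}(\omega,\nu)}{n+i(\omega-\nu)\tau_a}.
\end{align}
The function $A_a$ is smooth and has no real zeros, and $A_a(0)=1/(r_a\tau_a)$ (Appendix A). Finally, let
\begin{equation}
B_n(\omega,\nu)=\frac{(-\gamma_{12})^{n-1}}{(n-1)!}\;h_{1,n}(\omega,\nu)\,\overline{h_{2,n}(\omega,\nu)}.
\end{equation}

\begin{theorem}\label{thm2}
Let $k=2$ and $|c|<1$. The cross-spectrum is a bounded continuous function and satisfies
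\begin{equation}\label{closed}
S_{12}(\omega)=\sum_{n\ge1}c^n\Big[r_1r_2B_n(\omega,0)+\int B_n(\omega,\nu)S_{12}(\nu)\frac{\dd\nu}{2\pi}\Big].
\end{equation}
It is given by $S_{12}=\sum_{n\ge1}c^nS^{(n)}$, where
\begin{equation}\label{rec}
S^{(n)}(\omega)=r_1r_2B_n(\omega,0)+\sum_{m=1}^{n-1}\int B_m(\omega,\nu)\,S^{(n-m)}(\nu)\frac{\dd\nu}{2\pi}.
\end{equation}
At every frequency,
\begin{equation}\label{bound}
\sum_{n\ge1}|S^{(n)}|\le\sqrt{S_{11}S_{22}},\qquad\text{and hence}\qquad
\Big|S_{12}-\sum_{m\le n}c^mS^{(m)}\Big|\le|c|^{n+1}\sqrt{S_{11}S_{22}} .
\end{equation}
For identical neurons all $S^{(n)}$ are nonnegative.
\end{theorem}

The proof is in Appendix C. Each new order requires only one-dimensional integrals of the preceding ones. The theorem covers the imaginary part of $S_{12}$, which carries the temporal asymmetry of heterogeneous pairs studied in Ref.~\cite{DR}.

For long counting windows, the spike count correlation coefficient is $C_{\rm out}=S_{12}(0)/\sqrt{S_{11}(0)S_{22}(0)}$, with $S_{aa}(0)=r_a\mathrm{CV}_a^2$. The whole correlation transfer function is therefore
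\begin{equation}\label{cout}
C_{\rm out}(c)=\sum_{n\ge1}e_nc^n,\qquad e_n=\frac{S^{(n)}(0)}{\mathrm{CV}_1\mathrm{CV}_2\sqrt{r_1r_2}},\qquad\sum_{n\ge1}|e_n|\le1 .
\end{equation}
The error after $n$ terms is at most $|c|^{n+1}(1-\sum_{m\le n}|e_m|)$. In particular, the number of terms that guarantees a given absolute accuracy does not grow at low firing rates.

\section{Relation to Perturbative Approaches.}
The first coefficient is $S^{(1)}=\chi_1\overline{\chi_2}$, where $\chi_a(\omega)=r_ah_{a,1}(\omega,0)$ is the known susceptibility of the LIF neuron \cite{BH,LSG}. This is the linear response result \cite{Rocha,Shea}. The first correction is
\begin{equation}
S^{(2)}(\omega)=r_1r_2B_2(\omega,0)+\int B_1(\omega,\nu)\,\chi_1(\nu)\overline{\chi_2(\nu)}\,\frac{\dd\nu}{2\pi}.
\end{equation}
If $d_a=0$, then $H_{a,n}(\omega,\nu)=A_a(\omega-in/\tau_a)/A_a(\omega)$, which is the telescoping product
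\begin{equation}
H_{a,n}(\omega,\nu)=\prod_{m=1}^n\frac{m+i\omega\tau_a}{r_a\sqrt{\tau_a}}\;\chi_a\Big(\omega-\frac{i(m-1)}{\tau_a}\Big).
\end{equation}
These values of $\chi_a$ are Laplace transforms of the linear impulse response. For non-refractory neurons, the exact cross-spectrum at any $|c|<1$ is thus an explicit functional of the two rates, time constants and linear response functions.

The functions $\psi_z$ also connect our result with Ref.~\cite{DR}. The dual eigenfunctions used there are multiples of $\psi_z$, with $z$ an eigenvalue, and the derivative is represented by an infinite matrix. Once $z$ is allowed to leave the spectrum, the derivative becomes a shift, $\psi_z'=\psi_{z+1}$. The matrix equation is then replaced by the two-term relation in Eq.~\eqref{iso} below.

\section{Higher-Order Correlations.}
For $f\in C_c^\infty(\R)$ let $N_a[f]=N_a(\varphi)$ with $\varphi(t)=\int f(\omega)e^{-i\omega t}\dd\omega$. The band-limited moments $K[f_1,\dots,f_k]=\langle\prod_aN_a[f_a]\rangle$ determine $K$.

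A multigraph $G$ on the neurons is a choice of integers $n_{ab}=n_{ba}\ge0$ for $a\ne b$. Its size is $|G|=\sum_{a<b}n_{ab}$ and its degrees are $n_a=\sum_bn_{ab}$. Each pair with $n_{ab}\ge1$ carries one frequency $\xi_{ab}=-\xi_{ba}$, and $\xi_a=\sum_b\xi_{ab}$. We give the graph the integrable weight
\begin{equation}
\ell_G(\dd\xi)=\prod_{a<b,\ n_{ab}\ge1}\frac{(-c_{ab}\gamma_{ab})^{n_{ab}}}{(n_{ab}-1)!}\,
\frac{\tau_a+\tau_b}{(n_{ab}+i\xi_{ab}\tau_a)(n_{ab}-i\xi_{ab}\tau_b)}\,\frac{\dd\xi_{ab}}{2\pi}.
\end{equation}
The graph acts on $f=(f_1,\dots,f_k)$ by
\begin{equation}
f^{G,\xi}_a(\nu)=H_{a,n_a}(\nu+\xi_a,\nu)\,f_a(\nu+\xi_a)\quad\text{if }n_a\ge1,\qquad f^{G,\xi}_a=f_a\quad\text{if }n_a=0 .
\end{equation}
Define recursively
\begin{equation}\label{reck}
K^{(0)}[f]=\prod_a2\pi r_af_a(0),\qquad
K^{(n)}[f]=-\sum_{1\le|G|\le n}\int\ell_G(\dd\xi)\,K^{(n-|G|)}[f^{G,\xi}].
\end{equation}

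\begin{theorem}\label{thm3}
Let $k\ge2$, let $C\ne I$ be positive definite, and let $f_a\in C_c^\infty(\R)$. At each step of Eq.~\eqref{reck} the integrals converge absolutely. Put
\begin{equation}
\beta=\frac2\pi\arccos\Big(1-\frac2k\Big),\qquad
p(v)=\frac{\tanh^2(\beta\artanh\sqrt v)}{1-\kappa},\qquad
v_*=\tanh^2\Big(\frac{\artanh\sqrt{1-\kappa}}{\beta}\Big)<1 ,
\end{equation}
and rearrange the formal series $\sum_nK^{(n)}[f]\,p(v)^n$ as $\sum_m\tilde K^{(m)}[f]\,v^m$. Then for every $n\ge0$
\begin{equation}\label{boundk}
\Big|K[f]-\sum_{m=0}^n\tilde K^{(m)}[f]\,v_*^m\Big|\le\frac{v_*^{\,n+1}}{\sqrt{1-v_*^2}}\;\prod_a\big\langle|N_a[f_a]|^k\big\rangle^{1/k}.
\end{equation}
\end{theorem}

The proof is in Appendix D. Since $p(0)=0$, each $\tilde K^{(m)}$ is a finite combination of $K^{(0)},\dots,K^{(m)}$. The convergence rate $v_*$ depends only on $k$ and $\kappa$, and equals $|c|$ for a pair.

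\section{Correlations at Strong Noise.}
The closed equation can also be solved without any expansion in $c$. If $\sigma_1,\sigma_2\to\infty$ with the other parameters fixed, the scaled thresholds and resets tend to zero.

\begin{theorem}\label{thm4}
Let $k=2$, $\tau_1=\tau_2=1$, $d_1=d_2=0$ and $|c|<1$, and put $\alpha=\arccos(-c)$. As $\theta_a,\eta_a\to0$, we have $K_{12}(J)/(r_1r_2)\to\int_Jg_c(t)\,\dd t$ for every bounded interval $J$, where
\begin{equation}\label{gc}
g_c(t)=\frac{\pi\sin\alpha}{2\alpha\,\sinh|t|\,\sinh(\pi y/\alpha)},\qquad
\sinh y=\frac{\sin\alpha}{\sqrt{e^{2|t|}-1}}.
\end{equation}
The measure $g_c(t)\,\dd t/\pi$ is the only nonnegative solution $K_*$ of the limiting form of Eq.~\eqref{pair},
\begin{equation}\label{lim}
\int\frac{K_*(\dd t)}{\cosh(t+\ln\lambda)+c\,e^{-|t|}}=1\qquad\text{for all }\lambda>0.
\end{equation}
\end{theorem}

The proof is in Appendix E. Near zero lag, $g_c$ is proportional to $|t|^{\pi/(2\alpha)-1}$. It diverges for $c>0$ and vanishes for $c<0$, in line with the behavior of correlated Brownian passage times \cite{KZ}.

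Equation~\eqref{gc} also provides a check on Theorem~\ref{thm2}, which is proved by a separate argument. Expanding in $c$ gives
\begin{equation}
\int(g_c-1)\,\dd t=\frac4\pi\,c+\Big(\frac12-\frac4{\pi^2}\Big)c^2+\cdots .
\end{equation}
The recursion \eqref{rec}, evaluated with the limiting kernels $H_{a,n}=2^n\,\Gamma(\frac{n+1+i\omega}2)/\Gamma(\frac{1+i\omega}2)$, gives the same two coefficients for $S_{12}(0)/(r_1r_2)$. Dividing $4/\pi$ by $2\ln2$, the value of the integral as $c\to1$, gives $0.918$. This is the strong-noise correlation susceptibility reported in Ref.~\cite{Shea}.

\section{Discussion and Conclusions.}
For uncoupled LIF neurons with nonsingularly correlated white noise, stationary spike correlations of every order can be computed from single-neuron functions, with a proven truncation error. For pairs, the strongly correlated regime lies entirely inside the disc of convergence of the expansion in $c$. The joint voltage distribution, which earlier methods had to find first, follows afterwards from Eq.~\eqref{volt}.

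The results have three limitations. The closure uses the linear leak, white input and the absence of synapses between the neurons. Outside the limit of Theorem~\ref{thm4}, we have not shown that Eq.~\eqref{main} at one fixed $C$ has no other nonnegative solution; the true correlation function is singled out by its analytic dependence on the input correlations. Finally, our bounds control truncation only. The recursions contain terms of alternating sign, and we have not studied their sensitivity to quadrature and rounding errors.

\section*{Appendix A: The stationary state}

\emph{Single neurons.} Each neuron regenerates at its spikes, and its interspike interval has a density and a finite variance. The neuron and its noise increments therefore have a jointly stationary version on the whole time axis, whose law does not depend on $C$. Let $\varpi_a(\omega)=\langle e^{-i\omega\,\mathrm{ISI}}\rangle$. The renewal spectrum $S_{aa}=r_a(1-|\varpi_a|^2)/|1-\varpi_a|^2$ is bounded and continuous, and spike counts have all moments \cite{DVJ}. The inequalities of Minkowski and H\"older give
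\begin{equation}\label{mom}
\|N_a(\varphi)\|_{L^k}\le\const\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\varphi|,\qquad
\sup_{t\in\R^k}K(t+[0,1]^k)\le\const,
\end{equation}
with constants independent of $C$.

\emph{Existence.} Given the two-sided noise $W=(W_1,\dots,W_k)$, draw the $k$ trajectories independently, each from its single-neuron conditional law given $W_a$. Up to time $t$, this conditional law depends only on increments before $t$, because later increments of $W_a$ are independent of the past of the neuron and its noise. Hence the increments of $W$ after $t$ are independent of the joint past $\mathcal F_t$, and we have constructed a stationary solution. If $F_a\in L^k$ is a functional of neuron $a$, then
\begin{equation}\label{cond}
\Big\langle\prod_aF_a\Big\rangle=\Big\langle\prod_aF_a^\circ(W_a)\Big\rangle,\qquad F_a^\circ(W_a)=\langle F_a\mid W_a\rangle,
\end{equation}
and the functionals $F_a^\circ$ do not depend on $C$.

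\emph{Uniqueness.} The voltages and elapsed refractory times form a Markov process. Since $C$ is nonsingular, $W$ has full support, so from any state there is a positive probability of no spike during a time $\max_ad_a$. The Ornstein-Uhlenbeck process killed on leaving $O=\prod_a(-\infty,\theta_a)$ has a strictly positive transition density. The chain sampled in steps of $T_0=1+\max_ad_a$ is thus irreducible with respect to Lebesgue measure on $O$. Its invariant probability is unique, hence ergodic, and gives positive mass to $O$ \cite{MT}.

\emph{No coincidences.} Call spikes and releases \emph{events}. Almost surely, two different neurons never have an event at the same time. Indeed, a coincidence requires a spike of one neuron to follow a spike of the other at one of finitely many fixed lags. At lag zero, a nondegenerate planar Ornstein-Uhlenbeck process would have to hit the point $(\theta_a,\theta_b)$. This has probability zero, by Girsanov's theorem and the same fact for planar Brownian motion. At a positive lag, apply the strong Markov property at the earlier spike, and use that the spike times of a neuron started in any state have no atoms.

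\emph{The function $\psi_z$.} Differentiation and integration by parts in Eq.~\eqref{psi} give
\begin{equation}\label{ode}
\psi_z'=\psi_{z+1},\qquad\tfrac12\psi_z''-x\psi_z'=z\psi_z .
\end{equation}
For $\Re z>0$, $\psi_z$ is bounded on $(-\infty,\theta_a]$ and $\psi_z(-\infty)=0$. In $\Re z>-1$ its only singularity is a simple pole at $z=0$ with residue $1$. Let $T$ be the passage time from $x\le\theta_a$ to $\theta_a$. Optional stopping gives
\begin{equation}\label{fpt}
\psi_z(x)=\psi_z(\theta_a)\,\langle e^{-zT/\tau_a}\rangle
\end{equation}
for $\Re z>0$, and by continuity for imaginary $z\neq0$. For these $z$ we have $\psi_z(\theta_a)\ne0$. Otherwise $\psi_{z+1}=\psi_z'$ would vanish on a half-line, although it is the Laplace transform of a nonzero function. Consequently $A_a(\omega)=\psi_{i\omega\tau_a}(\theta_a)(1-\varpi_a(\omega))$ is nonzero for $\omega\ne0$ with $\Im\omega\le0$. At $\omega=0$ the poles cancel and $A_a(0)=1/(r_a\tau_a)$.

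\section*{Appendix B: Derivation of the closed equation}

We prove Theorem~\ref{thm1}.

\emph{Bounds on the kernel.} Put $\rho_a=s_a(t_a)$ and $b_a(t')=\tau_a^{-1/2}s_a(t')\one_{\{t'<t_a\}}$. Direct integration shows that
\begin{equation}\label{gauss}
Q_s(t)=\frac12\int b(t')^TC\,b(t')\,\dd t'\ \ge\ \frac\kappa4\sum_a\rho_a^2 .
\end{equation}
The same bound holds for any subset of the neurons. For bounded $x$, the function $E_s$ is locally Lipschitz, with $|\partial_{t_a}E_s|+|\partial_{x_a}E_s|\le\const\,\rho_a(1+\sum_b\rho_b)|E_s|$. Use this to estimate the difference $\Delta_a$ for an index with the smallest $\rho_a$, and estimate the other differences term by term. A shift by at most $d_b$ increases $\rho_b$ by a bounded factor. Since $\min_a\rho_a\le\prod_a\rho_a^{1/k}$, we obtain
\begin{equation}\label{dom}
|\Delta E_s(t)|\le\const\prod_a\rho_a^{1/k}e^{-\kappa\rho_a^2/8}.
\end{equation}
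By Eq.~\eqref{mom}, the integral of the right side against $K$ is finite, uniformly in $s$.

\emph{Removing one neuron.} For a set $J$ of neurons and a scalar time $t$, let $q_{ab}(t)=c_{ab}\gamma_{ab}s_a(t)s_b(t)$ and
\begin{equation}
Z_J(t)=\exp\Big(\sum_{a\in J}s_a(t)x_a(t)-\frac12\sum_{a,b\in J}q_{ab}(t)\Big).
\end{equation}
Thus $Z_\emptyset=1$, and $Z_J=0$ while a neuron of $J$ is refractory. For an active neuron, $\dd(s_ax_a)=\tau_a^{-1/2}s_a\,\dd W_a$ between events, and the covariation of two such terms is $\dd q_{ab}$. By It\^o's formula, between events,
\begin{equation}
\dd Z_J=Z_J\sum_{a\in J}\tau_a^{-1/2}s_a\,\dd W_a .
\end{equation}
Let $J\neq\emptyset$. By Eq.~\eqref{gauss} and $x_a\le\theta_a$, the process $Z_J$ is bounded and tends to zero as $t\to\infty$. Moreover, the integrands $Z_Js_a$ are bounded by a deterministic square-integrable function.

Let $\Lambda_a$ be the signed measure with mass $e^{s_a(t)\theta_a-s_a(t)^2/4}$ at each spike time $t$ of neuron $a$, and mass $-e^{s_a(t)\eta_a-s_a(t)^2/4}$ at each release time $t$. If $d_a=0$, the two masses add. Since events of different neurons do not coincide, the jump of $Z_J$ at an event of $a\in J$ is
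\[
-\Lambda_a(\{t\})\,e^{-\sum_{b\in J\setminus a}q_{ab}(t)}\,Z_{J\setminus a}(t).
\]
Hence, for every finite stopping time $T$ that is bounded below,
\begin{equation}\label{step}
Z_J(T)=\Big\langle\sum_{a\in J}\int_{(T,\infty)}\Lambda_a(\dd t)\,e^{-\sum_{b\in J\setminus a}q_{ab}(t)}\,Z_{J\setminus a}(t)\ \Big|\ \mathcal F_T\Big\rangle .
\end{equation}

\emph{Removing all neurons.} We claim that for all such $T$
\begin{equation}\label{all}
Z_J(T)=\Big\langle\int_{(T,\infty)^J}\exp\Big(-\sum_{a<b\in J}q_{ab}(t_a\wedge t_b)\Big)\prod_{a\in J}\Lambda_a(\dd t_a)\ \Big|\ \mathcal F_T\Big\rangle .
\end{equation}
This follows by induction on $|J|$. The event times of neuron $a$ after $T$ are stopping times, so in Eq.~\eqref{step} we may insert Eq.~\eqref{all} for $Z_{J\setminus a}$ at each of them. The result is the part of the integral in Eq.~\eqref{all} on which $t_a$ is strictly the smallest time. There are no ties, so the sum over $a$ is the whole integral. By Eq.~\eqref{gauss}, each tuple of events contributes at most $\prod_ae^{\theta_a\rho_a-\kappa\rho_a^2/4}$ in absolute value. Since $T$ is bounded below, Eq.~\eqref{mom} shows that the sum of these bounds has finite mean. This justifies exchanging sums and conditional expectations.

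\emph{Conclusion.} Take $J=\{1,\dots,k\}$. Setting $T=0$ and averaging gives Eq.~\eqref{volt}, with absolute convergence.

Next, for $m\ge1$ let $T_m$ be the first time in $-m+T_0\mathbb N$ at which no neuron is refractory. It is finite by ergodicity. Every release after $T_m$ belongs to a spike after $T_m$, so Eq.~\eqref{all} gives
\begin{equation}
\langle Z_J(T_m)\rangle=\Big\langle\int_{(T_m,\infty)^k}\Delta E_s(t)\prod_aN_a(\dd t_a)\Big\rangle .
\end{equation}
The law of $(T_m+m,\,x(T_m))$ does not depend on $m$. Therefore $T_m\to-\infty$ and $Z_J(T_m)\to1$ in probability as $m\to\infty$. The left side tends to $1$ because $Z_J$ is bounded. The right side tends to $\int\Delta E_s\,\dd K$ by Eq.~\eqref{dom} and dominated convergence. This proves Eq.~\eqref{main}. \qed

\section*{Appendix C: Details of the series for two neurons}

We prove Theorem~\ref{thm2}.

\emph{The cross-spectrum is a power series in $c$.} Let $\Pi_n$ be the projection onto the $n$th Wiener chaos of a single white noise. We regard $N_1^\circ(\varphi)$ and $N_2^\circ(\varphi)$ as functionals of that noise. Equation~\eqref{cond} and Mehler's formula \cite{Janson} give
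\begin{equation}
\mathrm{Cov}\big(N_1(\varphi_1),N_2(\varphi_2)\big)=\sum_{n\ge1}c^n\big\langle\Pi_nN_1^\circ(\varphi_1)\,\overline{\Pi_nN_2^\circ(\varphi_2)}\big\rangle .
\end{equation}
The projections commute with time shifts. Hence $(\Pi_nN_1^\circ,\Pi_nN_2^\circ)$ is a stationary random distribution, with a positive semidefinite $2\times2$ matrix of spectral measures. The $(a,a)$ entries, summed over $n\ge1$, are at most $S_{aa}\,\dd\nu/2\pi$, because the difference is the spectral measure of $N_a-N_a^\circ$. So all entries have densities $\Sigma^{(n)}_{ab}$ with respect to $\dd\nu/2\pi$. They do not depend on $c$, and almost everywhere
\begin{equation}\label{chaos}
S_{12}=\sum_{n\ge1}c^n\Sigma_{12}^{(n)},\qquad
\sum_n|\Sigma^{(n)}_{12}|\le\sum_n\sqrt{\Sigma^{(n)}_{11}\Sigma^{(n)}_{22}}\le\sqrt{S_{11}S_{22}} .
\end{equation}
For identical neurons, $\Sigma^{(n)}_{12}=\Sigma^{(n)}_{11}\ge0$. All spectra are bounded, so Eq.~\eqref{spec} extends to test functions in $L^1\cap L^2$.

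\emph{A two-term relation.} Let $R_a$ be the counting measure of the releases, and let $\Re z>0$. It\^o's formula for $e^{-zt/\tau_a}\psi_z(x_a(t))$, together with Eq.~\eqref{ode}, gives
\begin{equation}\label{ito}
\int_{(0,\infty)}e^{-zt/\tau_a}\big[\psi_z(\theta_a)N_a(\dd t)-\psi_z(\eta_a)R_a(\dd t)\big]
=\psi_z(x_a(0))+\frac1{\sqrt{\tau_a}}\int_0^\infty e^{-zt/\tau_a}\psi_{z+1}(x_a(t))\,\dd W_a .
\end{equation}
Since $R_a$ is $N_a$ delayed by $d_a$, the left side equals $N_a(\varphi_{a,z})$, where
\begin{equation}
\hat\varphi_{a,z}(\nu)=\frac{\psi_z(\theta_a)-e^{-i\nu d_a}\psi_z(\eta_a)}{z/\tau_a-i\nu}.
\end{equation}
Put $M(z_1,z_2)=\langle\psi_{z_1}(x_1)\overline{\psi_{z_2}(x_2)}\rangle$. The It\^o isometry and stationarity yield
\begin{equation}\label{iso}
\big\langle N_1(\varphi_{1,z_1})\overline{N_2(\varphi_{2,z_2})}\big\rangle
=M(z_1,z_2)+\frac{c}{\sqrt{\tau_1\tau_2}}\;\frac{M(z_1+1,z_2+1)}{z_1/\tau_1+\bar z_2/\tau_2}.
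\end{equation}

\emph{Eliminating the voltages.} Fix $\omega\neq0$, and write $M_n=M(n+i\omega\tau_1,n+i\omega\tau_2)$ and $\mathcal A=\sqrt{\tau_1\tau_2}\,A_1(\omega)\overline{A_2(\omega)}$.

First take $z_a=(\epsilon+i\omega)\tau_a$ in Eq.~\eqref{iso}, multiply by $2\epsilon$ and let $\epsilon\downarrow0$. The term $2\epsilon M(z_1,z_2)$ vanishes, because $|\psi_z(x_a)|\le|\psi_z(\theta_a)|$ by Eq.~\eqref{fpt}. On the left, use Eq.~\eqref{spec}. The rate term is $O(\epsilon)$, and the integral contains the Poisson kernel $2\epsilon/(\epsilon^2+(\omega-\nu)^2)$. At every Lebesgue point $\omega\ne0$ of $S_{12}$ we get
\begin{equation}\label{m1}
\mathcal A\,S_{12}(\omega)=c\,M_1 .
\end{equation}

Next take $z_a=n+i\omega\tau_a$, for which $\hat\varphi_{a,z_a}(\nu)=\sqrt{\tau_a}A_a(\omega)h_{a,n}(\omega,\nu)$. Equations~\eqref{iso} and \eqref{spec} give
\begin{equation}\label{mn}
M_n+\frac{c\gamma_{12}}{n}M_{n+1}=\mathcal A\Big[r_1r_2(h_{1,n}\overline{h_{2,n}})(\omega,0)+\int(h_{1,n}\overline{h_{2,n}})(\omega,\nu)\,S_{12}(\nu)\frac{\dd\nu}{2\pi}\Big].
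\end{equation}
Multiply by $(-c\gamma_{12})^{n-1}/(n-1)!$ and sum over $n<m$. The left side telescopes to $M_1$, with a remainder of modulus at most $|c|^{m-1}\zeta_m$, where
\[
\zeta_m=\frac{\gamma_{12}^{m-1}\psi_m(\theta_1)\psi_m(\theta_2)}{(m-1)!}.
\]
For $0<\epsilon<1$, the inequality $s\theta\le\epsilon s^2/4+\theta^2/\epsilon$ gives $\psi_m(\theta)\le e^{\theta^2/\epsilon}(1-\epsilon)^{-m/2}\,2^{m-1}\Gamma(m/2)$. The duplication formula gives $4^{m-1}\Gamma(m/2)^2/\Gamma(m)\le\pi2^{m-1}$, and $\gamma_{12}\le1/2$. Therefore
\begin{equation}\label{zeta}
\zeta_m\le\pi\,e^{(\theta_1^2+\theta_2^2)/\epsilon}(1-\epsilon)^{-m}.
\end{equation}
Choosing $\epsilon<1-|c|$ shows that the remainder tends to zero. With Eq.~\eqref{m1}, this proves Eq.~\eqref{closed} almost everywhere.

\emph{Comparing coefficients.} Locally uniformly in $\omega$, we have $|B_n(\omega,\nu)|\le\const\,\zeta_n/(1+\nu^2)$. So the right side of Eq.~\eqref{closed} converges absolutely and is continuous, and it provides a continuous version of $S_{12}$. Insert Eq.~\eqref{chaos} on both sides. For almost every $\omega$, we obtain two power series that converge for $|c|<1$ and agree at rational $c$. Their coefficients agree, so the $\Sigma^{(n)}_{12}$ satisfy Eq.~\eqref{rec} almost everywhere. By induction, each $S^{(n)}$ is well defined, continuous and equal to $\Sigma^{(n)}_{12}$ almost everywhere. By continuity, the bounds on the partial sums in Eq.~\eqref{chaos}, and the nonnegativity for identical neurons, hold at every frequency. The series $\sum_nc^nS^{(n)}$ then converges uniformly and equals $S_{12}$ everywhere. \qed

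\section*{Appendix D: Details of the series for $k$ neurons}

We prove Theorem~\ref{thm3}. Let $K_p$ be the correlation function for the input correlation matrix $I+p(C-I)$, so that $K_1=K$.

\emph{Analytic continuation.} Let $\mathcal T_z=\sum_nz^n\Pi_n$. We use the following theorem of Weissler and Epperson \cite{Weissler,Epperson}. For an integer $k\ge2$ and complex $z$ with
\begin{equation}\label{lens}
(k-2)\,|1-z^2|\le k\,(1-|z|^2),
\end{equation}
one has $\|\mathcal T_zF\|_{L^k}\le\|F\|_{L^k}$ for every complex polynomial $F$ in finitely many Gaussian variables. Such polynomials are dense in $L^k$. Hence, for every $F\in L^k$, the map $z\mapsto\mathcal T_zF$ is analytic in the interior of this region and obeys the same bound. For $z=\tanh w$, condition \eqref{lens} reads $\cos(2\Im w)\ge1-2/k$. Since $\artanh$ maps the unit disc onto $|\Im w|<\pi/4$, the odd function $\tanh(\beta\artanh(\cdot))$ maps the disc into the interior of the region.

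As $C\ne I$, we have $\kappa<1$. Let $\tilde W$ have the positive semidefinite correlation matrix $(C-\kappa I)/(1-\kappa)$, and put
\begin{equation}
\Phi(z)=\Big\langle\prod_a\big(\mathcal T_zN_a^\circ[f_a]\big)(\tilde W_a)\Big\rangle .
\end{equation}
By H\"older's inequality, $\Phi$ is analytic in the interior of the region \eqref{lens} and bounded by $\mathcal M(f)=\prod_a\|N_a[f_a]\|_{L^k}$. For real $z\in(-1,1)$, Mehler's formula replaces the arguments by $z\tilde W_a+\sqrt{1-z^2}\,W_a'$, with independent Brownian motions $W'_a$. These noises have correlation matrix $I+p(C-I)$ with $p=z^2/(1-\kappa)$. By Eq.~\eqref{cond}, $\Phi(z)=K_p[f]$. In particular $\Phi$ is even, which has two consequences.

(i) The function $p\mapsto K_p[f]$ extends analytically to a disc around $0$ whose radius does not depend on $f$. It is bounded there by $\mathcal M(f)$.

(ii) The function $v\mapsto\Phi(\tanh(\beta\artanh\sqrt v))$ is analytic in $|v|<1$ and bounded by $\mathcal M(f)$. It equals $K_{p(v)}[f]$ for $0\le v<1$, and $p(v_*)=1$.

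By Parseval's identity, the Taylor coefficients in (ii) have squared moduli summing to at most $\mathcal M(f)^2$. The Cauchy-Schwarz inequality then gives Eq.~\eqref{boundk}, once we show that the Taylor coefficients in (i) are the $K^{(n)}[f]$.

\emph{Expanding the kernel.} Apply Eq.~\eqref{main} to $K_p$ for small $p\ge0$, with $s_a=e^{-u_a/\tau_a}$ and $u\in\R^k$. Then $\rho_a=e^{(t_a-u_a)/\tau_a}$ and
\begin{equation}
E_s=\prod_ae^{\rho_ax_a-\rho_a^2/4}\;\exp\Big(-p\sum_{a<b}c_{ab}\gamma_{ab}\,\rho_a\rho_b\,w_{ab}(t_a-t_b)\Big).
\end{equation}
Here $w_{ab}(t)=e^{-t/\tau_a}$ for $t\ge0$ and $w_{ab}(t)=e^{t/\tau_b}$ for $t\le0$. For $n\ge1$,
\begin{equation}
w_{ab}(t)^n=\int\frac{n(\tau_a+\tau_b)\,e^{i\xi t}}{(n+i\xi\tau_a)(n-i\xi\tau_b)}\,\frac{\dd\xi}{2\pi}.
\end{equation}
Expanding the exponential in $p$ therefore gives
\begin{equation}\label{expand}
\Delta E_s=\sum_{|G|\le n}p^{|G|}\int\ell_G(\dd\xi)\prod_a\Delta_a\big[e^{i\xi_at_a}\rho_a^{n_a}e^{\rho_ax_a-\rho_a^2/4}\big]+\mathrm{Rem},
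\end{equation}
where the empty graph has weight one. For small complex $p$, the matrix $I+(\Re p)(C-I)$ has eigenvalues at least $\kappa$, so the proof of Eq.~\eqref{dom} applies uniformly. By Cauchy's estimates, $\mathrm{Rem}$ is bounded by $O(p^{n+1})$ times the right side of Eq.~\eqref{dom}. By Eq.~\eqref{mom}, its integral against $K_p$ is $O(p^{n+1})$, uniformly in $u$.

\emph{Integrating over $u$.} Multiply Eq.~\eqref{main} by $\prod_aj_a(u_a)$, with the Schwartz functions
\[
j_a(u)=\int\frac{f_a(\omega)}{\tau_aA_a(\omega)}\,e^{-i\omega u}\,\dd\omega,
\]
and integrate over $u$. Each factor $\Delta_a[\cdots]$ in Eq.~\eqref{expand} decays exponentially in $|t_a-u_a|$, uniformly in $\xi$, so Fubini's theorem applies. For $n_a\ge1$, Eq.~\eqref{psi} gives
\begin{equation}
\int j_a(u_a)\,\rho_a^{n_a}e^{\rho_ax_a-\rho_a^2/4}\,\dd u_a
=\int\frac{f_a(\omega)}{A_a(\omega)}\,\psi_{n_a+i\omega\tau_a}(x_a)\,e^{-i\omega t_a}\,\dd\omega=:\phi_a(t_a,x_a).
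\end{equation}
The substitution $\nu=\omega-\xi_a$ shows that
\begin{equation}\label{test}
\Delta_a\big[e^{i\xi_at_a}\phi_a\big]=\int f_a^{G,\xi}(\nu)\,e^{-i\nu t_a}\,\dd\nu .
\end{equation}
For $n_a=0$ we have $\xi_a=0$. As a function of $t_a-u_a$, the factor $\Delta_a[e^{\rho_ax_a-\rho_a^2/4}]$ is integrable and has Fourier transform $\tau_aA_a(\omega)$. This follows from Eq.~\eqref{psi} for $\Im\omega<0$, and by continuity for real $\omega$. Its integral against $j_a$ is thus $\int f_a(\nu)e^{-i\nu t_a}\dd\nu$. Finally, $\int j_a\,\dd u=2\pi r_af_a(0)$. We arrive at
\begin{equation}\label{hier}
\sum_{|G|\le n}p^{|G|}\int\ell_G(\dd\xi)\,K_p[f^{G,\xi}]=\prod_a2\pi r_af_a(0)+O(p^{n+1}).
\end{equation}

Each $\phi_a$ is a Schwartz function of $t_a$. Equations~\eqref{test} and \eqref{mom} therefore show that $\mathcal M(f^{G,\xi})$ is bounded uniformly in $\xi$. By (i), the Taylor coefficients and remainders of $K_p[f^{G,\xi}]$ are then bounded uniformly in $\xi$ as well. We may expand under the integrals in Eq.~\eqref{hier}, and all resulting integrals converge absolutely. The empty graph contributes $K_p[f]$, so comparing coefficients of $p^n$ gives Eq.~\eqref{reck}. \qed

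\section*{Appendix E: Solution of the strong-noise equation}

We prove Theorem~\ref{thm4}.

\emph{The limit.} Let $L_a=\theta_a-\eta_a$, and let $\epsilon$ be the largest of the numbers $|\theta_a|,|\eta_a|$. Then $(e^{\theta_as}-e^{\eta_as})/(L_as)$ lies between $e^{-\epsilon s}$ and $e^{\epsilon s}$. Equation~\eqref{siegert} gives $r_aL_a\to1/\sqrt\pi$. In Eq.~\eqref{pair} we have $(1+u)^2\le2q/(1-|c|)$. Rescaling $s$ by $\sqrt q$ shows that the inner integral equals
\begin{equation}
L_1L_2\,\frac{2u}{q}\,(1+O(\epsilon))=\frac{L_1L_2\,(1+O(\epsilon))}{\cosh(t+\ln\lambda)+ce^{-|t|}},
\end{equation}
uniformly in $t$ and $\lambda$. Hence the measures $L_1L_2K_{12}$ give uniformly bounded mass to all unit intervals. The kernel is continuous and decays exponentially, so every vague limit point solves Eq.~\eqref{lim}. It remains to show that $g_c\,\dd t/\pi$ is the only nonnegative solution. This measure has no atoms, so convergence on bounded intervals will follow.

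\emph{Change of variables.} Let $\delta=\pi-\alpha=\arccos c$, and write $\lambda=\sin\phi/\sin(\delta-\phi)$ with $0<\phi<\delta$. Then $1+2c\lambda+\lambda^2=\sin^2\delta/\sin^2(\delta-\phi)$. For $t\ge0$ the kernel of Eq.~\eqref{lim} becomes
\[
\frac{2e^{|t|}\sin\phi\,\sin(\delta-\phi)}{\sin^2\delta+(e^{2|t|}-1)\sin^2\phi}.
\]
For $t<0$ the same expression holds with $\phi$ and $\delta-\phi$ exchanged. Let $y(t)$ be as in Eq.~\eqref{gc}. Let $m_\pm$ be the image under $t\mapsto y$ of the measure $2e^{|t|}\sinh^2y\,K_*(\dd t)/\sin\delta$ on $\pm t>0$. After multiplication by $\sin\delta/(\sin\phi\sin(\delta-\phi))$, Eq.~\eqref{lim} is equivalent to
\begin{equation}\label{func}
Y_+(\phi)+Y_-(\delta-\phi)+\frac{2K_*(\{0\})}{\sin\delta}=\cot\phi+\cot(\delta-\phi),\qquad
Y_\pm(\phi)=\int\frac{m_\pm(\dd y)}{\sinh^2y+\sin^2\phi}.
\end{equation}

\emph{Uniqueness.} On each closed vertical substrip of $0<\Re\phi<\pi$, the values of $\sin^2\phi$ lie in a sector $|\arg|\le\pi-\epsilon'$ with $\epsilon'>0$, and are bounded away from zero. There $|\sinh^2y+\sin^2\phi|\ge\const\,(\sinh^2y+|\sin\phi|^2)$. By dominated convergence, $Y_\pm$ are analytic in $0<\Re\phi<\pi$ and tend to zero as $|\Im\phi|\to\infty$, uniformly on closed substrips. They also satisfy $Y_\pm(\pi-\phi)=Y_\pm(\phi)$. Equation~\eqref{func} extends analytically to $0<\Re\phi<\delta$, and letting $\Im\phi\to\infty$ gives $K_*(\{0\})=0$.

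Let $X_\pm$ be the differences of the $Y_\pm$ for two solutions. By Eq.~\eqref{func}, $X_+(\phi)$ and $-X_-(\delta-\phi)$ agree on $0<\Re\phi<\delta$. Together they define one analytic function $X$ on $\delta-\pi<\Re\phi<\pi$. It is even about the point $\pi/2$ near the line $\Re\phi=\pi/2$, and even about the point $\delta-\pi/2$ near the line $\Re\phi=\delta-\pi/2$. On the closed strip between these lines, it is bounded and vanishes at infinity. Repeated reflection extends it to a bounded entire function, which is zero by Liouville's theorem. Thus $X_\pm=0$. A Stieltjes transform determines its measure, so the two solutions coincide.

\emph{Verification.} For $K_*=g_c\,\dd t/\pi$ we use $|\dd t|=2e^{-|t|}\sinh|t|\coth y\,|\dd y|$ and find
\begin{equation}
Y_+(\phi)=Y_-(\phi)=Y(\phi):=\int_0^\infty\frac{\sinh2y}{\sinh^2y+\sin^2\phi}\;\frac{\dd y}{\alpha\sinh(\pi y/\alpha)}
=\mathrm{p.v.}\!\int_{\R}\frac{\coth(y\pm i\phi)}{\alpha\sinh(\pi y/\alpha)}\,\dd y ,
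\end{equation}
where either sign may be used. Fix $0<\phi<\delta$, and integrate $\coth(y+i\phi)/(\alpha\sinh(\pi y/\alpha))$ counterclockwise around the strip $0\le\Im y\le\alpha$. The integrand decays at both ends. It has no interior poles, since $\pi-\phi>\alpha$. The lower edge contributes $Y(\phi)$. On the upper edge the denominator changes sign and $\coth(y+i\alpha+i\phi)=\coth(y-i(\delta-\phi))$, so this edge contributes $Y(\delta-\phi)$. The boundary poles at $0$ and $i\alpha$ have residues $-i\cot\phi/\pi$ and $-i\cot(\delta-\phi)/\pi$, and each counts with the factor $\pi i$. Hence
\begin{equation}
Y(\phi)+Y(\delta-\phi)=\cot\phi+\cot(\delta-\phi),
\end{equation}
which is Eq.~\eqref{func}. \qed

\end{document}
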